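\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Fix}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\barx}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{When Linear Convergence of Fixed-Point Iterations\\ Forces an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local error bound makes the fixed-point iteration (FPI) of an averaged operator converge linearly, and it is often described as necessary too. The usual converse, however, assumes a contraction estimate that is uniform over starting points. We ask what follows when each sequence converges linearly with its own rate and its own constant. Let $\barx$ be a fixed point of an averaged operator $F$ on $\R^n$. Suppose that $\barx$ is in the relative interior of the fixed-point set and that $F$ is directionally differentiable at $\barx$, as every semialgebraic averaged operator is. We prove that an error bound holds near $\barx$ if and only if every FPI sequence with limit $\barx$ converges linearly. Neither hypothesis can be dropped, although the first is not needed if $F$ is differentiable at $\barx$. Under the same hypotheses the converse is quantitative. If the asymptotic rates are at most $\rho<1$ and the fixed-point set has codimension $d$, then the local error-bound constant is at most $2^{32d}/(1-\rho)$. For affine operators a factor $O(d)$ is known to suffice. We show that for piecewise linear operators an exponential factor is unavoidable. We apply the results to gradient descent on twice differentiable convex functions and to the Douglas--Rachford algorithm on semialgebraic convex problems.
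\end{abstract}

\section{Introduction.}

Gradient descent, proximal methods, the Douglas--Rachford algorithm and ADMM all generate a sequence $x_{k+1}=F(x_k)$, the \emph{fixed-point iteration} (FPI) of an operator $F:\R^n\to\R^n$. On convex problems, with the usual parameters, $F$ is \emph{$\alpha$-averaged} for some $\alpha\in(0,1)$. This means that $\frac1\alpha(F-(1-\alpha)I)$ is nonexpansive in the Euclidean norm. Throughout, $F$ is averaged and its set of fixed points $\Fix_F$ is nonempty.

We use the following standard facts \cite[Ch.~4 and 5]{BC}. The set $\Fix_F$ is closed and convex, and
\begin{equation}\label{eq:descent}
\dist(F(x),\Fix_F)^2\le\dist(x,\Fix_F)^2-\tfrac{1-\alpha}{\alpha}\|F(x)-x\|^2 .
\end{equation}
The limit $F^\infty(x):=\lim_kF^k(x)$ exists and lies in $\Fix_F$. The map $F^\infty$ is nonexpansive and fixes each point of $\Fix_F$, so that
\begin{equation}\label{eq:fejer}
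\|x-F^\infty(x)\|\le2\dist(x,\Fix_F).
\end{equation}

The FPI from $x$ \emph{converges linearly} if $\|F^k(x)-F^\infty(x)\|\le Cq^k$ for some $C>0$ and $q<1$. Equivalently, its \emph{asymptotic rate}
\[
\varrho(x):=\limsup_{k\to\infty}\|F^k(x)-F^\infty(x)\|^{1/k}
\]
is less than one. In the absence of strong convexity, linear convergence is usually derived from an inequality
\begin{equation}\label{eq:EB}
\dist(x,\Fix_F)\le K\|F(x)-x\| .
\end{equation}
This approach goes back at least to Luo and Tseng \cite{LT}; see \cite{BG,BLT} for averaged operators and \cite{DLY} for a recent application to conic optimization. We say that the \emph{error bound holds at} $\barx\in\Fix_F$ if \eqref{eq:EB} holds for some $K$ on some neighborhood of $\barx$, and we write $K_F(\barx)$ for the infimum of such $K$. The error bound is also what justifies stopping when the residual $\|F(x)-x\|$ is small.

It is natural to ask whether linear convergence can have any other cause. Van Treek, Pe\~na, Vera and Zuluaga \cite{TPVZ} study the condition
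\begin{equation}\label{eq:tube}
\text{there are $K,R>0$ such that \eqref{eq:EB} holds whenever }\dist(x,\Fix_F)\le R,
\end{equation}
and describe it as necessary and sufficient for linear convergence. Their necessity result \cite[Prop.~3]{TPVZ} starts from the estimate
\begin{equation}\label{eq:onestep}
\dist(F(x),\Fix_F)\le\rho\dist(x,\Fix_F)\quad\text{for all $x$ with }\dist(x,\Fix_F)\le R,
\end{equation}
and obtains $K=1/(1-\rho)$ from the triangle inequality. The necessity results in \cite{BG,LTT,NNG} likewise start from estimates that are uniform over starting points.

Estimate \eqref{eq:onestep} says much more than linear convergence. It controls the first step of every sequence, whereas $\varrho(x)<1$ concerns only the tail of one sequence. If the error bound fails, there are points from which the FPI stalls for a long time \cite[Prop.~2.4]{KY}. But each of these sequences might still speed up later, and this does happen.

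\begin{example}[Linear convergence without an error bound]\label{ex:boundary}
Apply the proximal method of multipliers \cite{Rock76} to $\min\{0:\frac12\xi^2\le0\}$. Its operator $F(\xi,\lambda)=(\xi',\lambda')$ is determined by
\[
\xi'=\frac{\xi}{1+\lambda'},\qquad \lambda'=\max\{0,\lambda+\tfrac12\xi'^2\}.
\]
It is semialgebraic, and it is $\frac12$-averaged because it is the resolvent of a maximal monotone operator. We have $\Fix_F=\{0\}\times\R_+$. If $\xi_0=0$, the FPI stops after one step. Otherwise $0<\lambda_2\le\lambda_3\le\cdots$, so $\xi_k\to0$ geometrically, and the FPI converges linearly by \eqref{eq:fejer}. However, the point $(\xi,0)$ has distance $|\xi|$ from $\Fix_F$ and residual $O(\xi^2)$. The error bound fails at the origin.
\end{example}

Two questions are therefore left open. When does linear convergence of the individual sequences imply an error bound? And when it does, do the asymptotic rates control the constant?

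\subsection*{Contributions.}

We answer both questions at the following fixed points.

\begin{definition}[Admissible fixed point]\label{def:adm}
A point $\barx\in\Fix_F$ is \emph{admissible} if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\barx$ lies in the relative interior $\ri\Fix_F$, and $F$ is directionally differentiable at $\barx$;
\item $F$ is differentiable at $\barx$.
\end{enumerate}
\end{definition}

A semialgebraic averaged operator is directionally differentiable everywhere, since its difference quotients along a ray are bounded semialgebraic functions of one variable. This covers the operators that arise in linear, quadratic, second-order cone and semidefinite optimization. For them every point of $\ri\Fix_F$ is admissible, and in particular so is a unique fixed point.

Our first result (Theorem~\ref{thm:equiv}) is that the error bound holds at an admissible point $\barx$ if and only if every FPI sequence with limit $\barx$ converges linearly. No uniformity of rates or constants is assumed. Examples~\ref{ex:boundary} and~\ref{ex:rough} show that both requirements in (a) are needed.

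Our main result bounds the constant. Let
\[
\rho_F(\barx):=\sup\{\varrho(x):F^\infty(x)=\barx\},\qquad d:=n-\dim\Fix_F .
\]
For admissible $\barx$ with $\rho_F(\barx)<1$ we prove (Theorem~\ref{thm:quant}) that
\begin{equation}\label{eq:main}
K_F(\barx)\le\frac{2^{32d}}{1-\rho_F(\barx)} .
\end{equation}
The same quantity bounds the number of steps needed to halve the distance to $\Fix_F$ from any point close enough to $\barx$. The size of that neighborhood depends on $F$, but the factor $2^{32d}$ does not. For example, it does not depend on the number or the conditioning of the pieces of a piecewise linear operator.

We then show that exponential growth is the correct order. Theorem~\ref{thm:lower} gives piecewise linear $\frac12$-averaged operators on $\R^n$, with unique fixed point $0$, for which $K_F(0)(1-\rho_F(0))\ge e^{n/100}/12$. Thus, at admissible points, replacing the one-step factor in \eqref{eq:onestep} by the asymptotic rate costs a factor $2^{\Theta(d)}$ in the worst case.

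The closest precedent for \eqref{eq:main} that we know is the following theorem of Davies and Simon~\cite{DS}. If $B$ is a $d\times d$ matrix, $|z|\ge\|B\|$, and $z$ is not an eigenvalue of $B$, then
\begin{equation}\label{eq:DS}
\|(zI-B)^{-1}\|\le\frac{\cot(\pi/4d)}{\dist(z,\operatorname{spec}B)} .
\end{equation}
For affine $F$ this gives \eqref{eq:main} with the factor $4d/\pi$. Its proof triangularizes $B$, which has no counterpart here, and we use a packing argument on the sphere instead. Akian, Gaubert and Nussbaum \cite{AGN} use the directional derivative of a nonexpansive map to obtain \emph{sufficient} conditions for linear convergence; we use it in the other direction. For positively homogeneous maps, the worst asymptotic rate is known to equal the uniform one \cite{MN}, but that result does not bound the accompanying constant. For continuously differentiable $F$ with a unique fixed point, the slow sequence in Theorem~\ref{thm:equiv} can also be found on a center manifold.

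The article is organized as follows. Section~\ref{sec:equiv} proves the equivalence, and Section~\ref{sec:quant} proves \eqref{eq:main}. Section~\ref{sec:PL} treats piecewise linear operators and contains the lower bound. Section~\ref{sec:opt} gives consequences for optimization algorithms, and Section~\ref{sec:final} lists what remains open.

\section{Linear convergence of every sequence and error bounds.}\label{sec:equiv}

In this section we show that, at an admissible point, a failure of the error bound is witnessed by a single sequence that never speeds up.

\begin{theorem}[Error bound or a slow sequence]\label{thm:equiv}
Let $F:\R^n\to\R^n$ be averaged and let $\barx\in\Fix_F$ be admissible. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item The error bound holds at $\barx$. In this case $\rho_F(\barx)<1$ and $\barx\in\ri\Fix_F$.
\item Some FPI sequence converges to $\barx$ with $\|x_k-\barx\|^{1/k}\to1$.
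\end{enumerate}
If (ii) holds and $F$ is semialgebraic, the sequence can be chosen so that $\|x_k-\barx\|\ge ck^{-\beta}$ for some $c,\beta>0$ and all $k\ge1$.
\end{theorem}

In Sections~\ref{sec:equiv} and~\ref{sec:quant} we translate so that $\barx=0$, and we write
\[
H(x):=\lim_{s\downarrow0}F(sx)/s
\]
for the directional derivative. The operator $H$ is averaged and positively homogeneous. The maps $F(s\,\cdot)/s$ are nonexpansive, so they converge uniformly on the unit sphere. That is, $F(x)=H(x)+o(\|x\|)$. The iterates $x_j=F^j(x)$ satisfy $\|x_j\|\le\|x\|$, and hence for each fixed $k$,
\begin{equation}\label{eq:tangent}
\|F^k(x)-H^k(x)\|\le\sum_{j<k}\|F(x_j)-H(x_j)\|=o(\|x\|)\qquad(x\to0).
\end{equation}

The part of $x$ that $H$ never removes is measured by
\[
\psi(x):=\lim_{k\to\infty}\|H^k(x)\| .
\]
This function is $1$-Lipschitz and positively homogeneous. It satisfies $\psi(H(x))=\psi(x)\le\|x\|$.

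\begin{lemma}[A cone of slow points]\label{lem:cone}
There is $r>0$ with the following property. If $0<\|x_0\|\le r$ and $\psi(x_0)\ge\frac12\|x_0\|$, then the FPI from $x_0$ satisfies
\begin{equation}\label{eq:cone}
\psi(x_k)\ge\tfrac38\|x_k\|>0\quad\text{and}\quad\|F(x_k)-H(x_k)\|\le\tfrac18\|x_k\|\qquad\text{for all }k .
\end{equation}
If moreover $x_k\to0$, then $\|x_k\|^{1/k}\to1$, and for semialgebraic $F$ we have $\|x_k\|\ge ck^{-\beta}$ for some $c,\beta>0$.
\end{lemma}

\begin{proof}
By Dini's theorem on the unit sphere, there is $N\ge1$ with $\|H^N(x)\|\le\psi(x)+\frac18\|x\|$ for all $x$. By \eqref{eq:tangent}, there is $r>0$ with $\|F^j(x)-H^j(x)\|\le\frac18\|x\|$ for $j\le N$ and $\|x\|\le r$. For $0\le j\le N$ we get
\[
\psi(x_j)\ge\psi(x_0)-\tfrac18\|x_0\|\ge\tfrac34\psi(x_0)\ge\tfrac38\|x_0\|\ge\tfrac38\|x_j\| .
\]
In particular $x_j\ne0$. Also,
\[
\|x_N\|\le\psi(x_0)+\tfrac14\|x_0\|\le\tfrac32\psi(x_0)\le2\psi(x_N).
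\]
So $x_N$ satisfies the hypotheses on $x_0$, and \eqref{eq:cone} follows by induction.

Suppose $x_k\to0$, and put $\psi_k:=\psi(x_k)$. Then $|\psi_{k+1}-\psi_k|\le\|F(x_k)-H(x_k)\|=o(\psi_k)$. Hence $\psi_k^{1/k}\to1$, and so $\|x_k\|^{1/k}\to1$. If $F$ is semialgebraic, so is the function $s\mapsto\max_{\|x\|=s}\|F(x)-H(x)\|/s$. It tends to $0$ as $s\downarrow0$, so it is $O(s^\nu)$ for some $\nu>0$. Then $\psi_{k+1}\ge\psi_k(1-C\psi_k^\nu)$ for a constant $C$, which gives $\psi_{k+1}^{-\nu}\le\psi_k^{-\nu}+O(1)$. Therefore $\|x_k\|\ge\psi_k\ge ck^{-1/\nu}$.
\end{proof}

When there are several fixed points we must also control where a sequence ends. The next lemma says that motion along a flat piece of $\Fix_F$ is of second order, and that normal motion depends little on the position along that piece. The second part uses a classical inequality of Zarantonello \cite{Zar}, which we derive in the proof. We write $\Pi_M$ for the orthogonal projection onto a subspace $M$.

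\begin{lemma}\label{lem:flat}
Let $L\subseteq\R^n$ be a subspace, $M=L^\perp$ and $R_0>0$. Let $\Phi$ be nonexpansive and fix every $p\in L$ with $\|p\|\le R_0$. Suppose $\Phi(t+w)=t'+w'$, where $t,t'\in L$, $w,w'\in M$ and $\|t\|\le R_0/2$. Then, with $\lambda:=R_0/(R_0+\|t\|)$,
\begin{equation}\label{eq:flat}
\|t'-t\|\le\frac{\|w\|^2}{R_0}\qquad\text{and}\qquad
\big\|w'-\lambda^{-1}\Pi_M\Phi(\lambda w)\big\|\le2\sqrt{\frac{\|t\|}{R_0}}\;\|w\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $x=t+w$. For the first inequality assume $t'\ne t$, and take the fixed point $p=t-\frac{R_0}2\frac{t'-t}{\|t'-t\|}$. From $\|\Phi(x)-p\|\le\|x-p\|$ we get $(\|t'-t\|+R_0/2)^2\le R_0^2/4+\|w\|^2$, as required.

For the second assume $t\ne0$, and take the fixed point $p=-R_0t/\|t\|$. Then $\lambda w=\lambda x+(1-\lambda)p$, and nonexpansiveness gives
\begin{align*}
&\|\Phi(\lambda w)-\lambda\Phi(x)-(1-\lambda)p\|^2\\
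&\qquad=\lambda\|\Phi(\lambda w)-\Phi(x)\|^2+(1-\lambda)\|\Phi(\lambda w)-p\|^2-\lambda(1-\lambda)\|\Phi(x)-p\|^2\\
&\qquad\le\lambda(1-\lambda)\big(\|x-p\|^2-\|\Phi(x)-p\|^2\big).
\end{align*}
The last bracket is at most $\|w\|^2+2\|t-p\|\,\|t'-t\|\le4\|w\|^2$. Project onto $M$, divide by $\lambda^2$, and use $(1-\lambda)/\lambda=\|t\|/R_0$.
\end{proof}

\begin{lemma}[Reduction to the normal space]\label{lem:normal}
Suppose $0\in\ri\Fix_F$. Let $L$ be the span of $\Fix_F$, and let $M=L^\perp$.
\begin{enumerate}[label=(\roman*)]
\item $H(M)\subseteq M$.
\item For $w\in M$ and small $s>0$ there are points $z_s=sw+O(s^2)$ with $F^\infty(z_s)=0$.
\item Suppose $\|H^N(w)\|\le\theta\|w\|$ for all $w\in M$, where $\theta<1$. Then for each $\theta'>\theta$ we have $\dist(F^N(x),\Fix_F)\le\theta'\dist(x,\Fix_F)$ for all $x$ near $0$. Moreover, $K_F(0)\le N/(1-\theta)$.
\end{enumerate}
\end{lemma}

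\begin{proof}
For some $R_0>0$, Lemma~\ref{lem:flat} applies to every $F^k$ and to $F^\infty$.

(i) For $w\in M$, the first inequality in \eqref{eq:flat} gives $\|\Pi_LF(sw)\|\le s^2\|w\|^2/R_0$. Divide by $s$ and let $s\downarrow0$.

(ii) Let $s\|w\|\le R_0/2$. By the same inequality, the continuous map $t\mapsto t-F^\infty(t+sw)$ sends the ball $\{t\in L:\|t\|\le s^2\|w\|^2/R_0\}$ into itself. Brouwer's theorem gives a fixed point $t$ of this map. Take $z_s=t+sw$.

(iii) Near $0$ we have $\dist(x,\Fix_F)=\|\Pi_Mx\|$. Write $x=t+w$. By the second inequality in \eqref{eq:flat} and by \eqref{eq:tangent},
\[
\|\Pi_MF^N(x)\|\le\lambda^{-1}\|F^N(\lambda w)\|+2\sqrt{\|t\|/R_0}\,\|w\|\le(\theta+o(1))\|w\|\qquad(x\to0).
\]
This proves the first claim. The steps of the FPI have nonincreasing lengths, so
\[
(1-\theta')\dist(x,\Fix_F)\le\|x-F^N(x)\|\le N\|F(x)-x\|
\]
for $x$ near $0$. Let $\theta'\downarrow\theta$.
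\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose \eqref{eq:EB} holds near $0$ with a constant $K>0$. By \eqref{eq:descent} and \eqref{eq:fejer},
\begin{equation}\label{eq:suff}
\rho_F(0)^2\le\max\Big\{0,\,1-\frac{1-\alpha}{\alpha K^2}\Big\}<1,
\end{equation}
as in \cite[Thm.~2]{TPVZ}. So (i) and (ii) exclude each other. It remains to show that Lemma~\ref{lem:cone} provides a sequence with limit $0$, unless $0\in\ri\Fix_F$ and the error bound holds.

\emph{Case 1: $0\in\ri\Fix_F$.} If $\psi$ vanishes on $M$, then Dini's theorem gives $N$ with $\|H^N(w)\|\le\frac12\|w\|$ on $M$. The error bound then holds by Lemma~\ref{lem:normal}(iii). Otherwise, some sequence of iterates of $H$ in $M$ has a nonzero limit $w\in M$. This limit is fixed by $H$, so $\psi(w)=\|w\|$. For small $s$, the point $z_s$ of Lemma~\ref{lem:normal}(ii) satisfies the hypotheses of Lemma~\ref{lem:cone}, and $F^\infty(z_s)=0$.

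\emph{Case 2: $0\notin\ri\Fix_F$.} By admissibility, $H$ is linear. Let $V$ be its space of fixed points. The limit of $H^k$ is a nonexpansive linear projection onto $V$, so it equals $\Pi_V$. Thus $\Pi_VH=\Pi_V$ and $\psi(x)=\|\Pi_Vx\|$. Since $\Fix_F$ is convex and contains $0$, we have $\Fix_F\subseteq V$. Since $0\notin\ri\Fix_F$, there is $v\in V\setminus\{0\}$ with no positive multiple in $\Fix_F$.

Let $\Sigma$ be the sphere in $V$ with center $0$ and the radius $r$ of Lemma~\ref{lem:cone}. For $x_0\in\Sigma$, \eqref{eq:cone} gives $\|\Pi_Vx_{k+1}-\Pi_Vx_k\|<\|\Pi_Vx_k\|$. By linear interpolation, every map $\Pi_VF^k:\Sigma\to V\setminus\{0\}$ is therefore homotopic to the inclusion. These maps are nonexpansive, so they converge uniformly on $\Sigma$ to $F^\infty$.

Suppose $F^\infty$ had no zero on $\Sigma$. Then it too would be homotopic to the inclusion in $V\setminus\{0\}$. But it avoids the ray through $v$, so it is homotopic to the constant $-v$. This is impossible because a sphere is not contractible. Hence $F^\infty(x_0)=0$ for some $x_0\in\Sigma$, and Lemma~\ref{lem:cone} applies to $x_0$.
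\end{proof}

In two situations we obtain condition \eqref{eq:tube} itself.

\begin{corollary}[Global equivalence]\label{cor:global}
Let $F$ be averaged with $\Fix_F\neq\emptyset$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\Fix_F$ is an affine set and $F$ is directionally differentiable at one of its points, or
\item $F$ is differentiable at every fixed point.
\end{enumerate}
Then the FPI converges linearly from every starting point if and only if \eqref{eq:tube} holds. If $\Fix_F$ is a single point, linear convergence from a dense set of starting points already implies \eqref{eq:tube}.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{eq:suff}. Conversely, suppose that all sequences converge linearly. In case (b), Theorem~\ref{thm:equiv} gives $\Fix_F=\ri\Fix_F$. As $\Fix_F$ is closed, it is affine, so we may assume (a). Place the origin at the point of directional differentiability. The error bound holds at $0$ by Theorem~\ref{thm:equiv}. Letting $R_0\to\infty$ in \eqref{eq:flat} shows that $F(t+w)=t+F(w)$ for all $t\in L$ and $w\in M$, and \eqref{eq:tube} follows.

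Now let $\Fix_F=\{0\}$, and suppose that the error bound fails. By Case~1 above, the open set $\{x:\|x\|<r,\ \psi(x)>\frac12\|x\|\}$ is nonempty. By Lemma~\ref{lem:cone}, $\varrho=1$ on this set.
\end{proof}

Example~\ref{ex:boundary} shows that directional differentiability is not enough on the relative boundary of $\Fix_F$. The next example shows that it cannot be omitted, even for a unique fixed point.

\begin{example}[Failure without a directional derivative]\label{ex:rough}
Let $s_j=2^{-j^3}$ and $I_j=[s_j,2js_j]$ for $j\ge1$. These intervals are disjoint. Let $G:\R\to\R$ be odd, with $G(x)=\max\{s_j/2,\,x-js_j\}$ on $I_j$ and $G(x)=x/2$ for all other $x\ge0$. It is continuous with slopes in $[0,1]$, so $F=I-G$ is $\frac12$-averaged, and $\Fix_F=\{0\}$. At $x=js_j$ we have $x/G(x)=2j$, so the error bound fails.

A sequence with $x_0>0$ spends at most $4j$ steps in $I_j$, and every step outside these intervals halves it. Since $x_k\ge2^{-k}x_0$, its first $k$ steps meet $I_j$ only for $j=O(k^{1/3})$. Thus all but $O(k^{2/3})$ of them are halving steps, and $\varrho(x_0)=\frac12$ for every $x_0\ne0$.
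\end{example}

\section{Asymptotic rates and error-bound constants.}\label{sec:quant}

The proof of Theorem~\ref{thm:equiv} obtains $N$ from compactness, so it says nothing about the size of $K_F(\barx)$. We now bound this constant in terms of the asymptotic rate and the codimension alone.

\begin{theorem}[The asymptotic rate bounds the constant]\label{thm:quant}
Let $F:\R^n\to\R^n$ be $\alpha$-averaged, let $\barx\in\Fix_F$ be admissible, and let $d=n-\dim\Fix_F\ge1$. Suppose that every FPI sequence with limit $\barx$ converges linearly. Then $\rho:=\rho_F(\barx)<1$ and
\begin{equation}\label{eq:twosided}
\sqrt{\frac{1-\alpha}{\alpha(1-\rho^2)}}\;\le\;K_F(\barx)\;\le\;\frac{2^{32d}}{1-\rho}.
\end{equation}
Moreover, all $x$ in some neighborhood of $\barx$ satisfy
\[
\dist(F^k(x),\Fix_F)\le\tfrac12\dist(x,\Fix_F)\qquad\text{for all }k\ge 2^{32d}/(1-\rho).
\]
\end{theorem}

The lower bound in \eqref{eq:twosided} is that of \cite[Cor.~1]{TPVZ}. The idea behind the upper bound is as follows. A sequence that starts slowly and ends quickly must visit, for each intermediate time scale, a point that decays on that scale. The angles between points with well-separated scales cannot be much smaller than a right angle. Only $O(d)$ such directions fit in $\R^d$. The next three lemmas make these steps precise.

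\begin{lemma}[A point for each time scale]\label{lem:scale}
Let $r_0\ge r_1\ge\cdots\ge0$ with $r_0>0$. Let $S,N$ be positive integers such that $N\ge2S$, $r_N\ge r_0/e$ and $\limsup_kr_k^{1/k}<e^{-1/S}$. Then there is an index $b$ with $r_b>0$ such that, for integers $\tau$,
\[
r_{b+\tau}\ge e^{-2\tau/S}r_b\quad(0\le\tau\le S/2),\qquad\qquad
r_{b+\tau}\le e^{1-\tau/S}r_b\quad(\tau\ge S).
\]
\end{lemma}

\begin{proof}
Put $\phi(k)=\log r_k\in[-\infty,\infty)$. The function $\phi(k)+k/S$ tends to $-\infty$, so it has a maximizer $a$, and $\phi(a)$ is finite. Since
\[
\phi(0)+a/S\ge\phi(a)+a/S\ge\phi(N)+N/S\ge\phi(0)+1,
\]
we have $a\ge S$. Let $b$ minimize $\phi(k)+2k/S$ over $a-S\le k\le a$. The choice of $a$ gives $\phi(a-S)\le\phi(a)+1$. Therefore
\[
\phi(a)+\frac{2b}S\le\phi(b)+\frac{2b}S\le\phi(a-S)+\frac{2(a-S)}S\le\phi(a)+\frac{2a}S-1,
\]
that is, $b\le a-S/2$. For $0\le\tau\le S/2$ we thus have $b+\tau\le a$, and the choice of $b$ gives the first estimate. For $\tau\ge S$, the choice of $a$ gives
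\[
\phi(b+\tau)\le\phi(a)-(b+\tau-a)/S\le\phi(b)+1-\tau/S.\qedhere
\]
\end{proof}

\begin{lemma}[Angle between fast and slow directions]\label{lem:angle}
Let $\Phi$ be nonexpansive and positively homogeneous. Then all unit vectors $u,v$ satisfy
\[
\ip uv\le\|\Phi(u)\|+\sqrt{1-\|\Phi(v)\|^2}.
\]
\end{lemma}

\begin{proof}
Put $a=\|\Phi(v)\|$ and $b=\|\Phi(u)\|$, both in $[0,1]$. For $s>0$,
\[
(sa-b)^2\le\|\Phi(sv)-\Phi(u)\|^2\le s^2-2s\ip uv+1 .
\]
Hence $2\ip uv\le2b+s(1-a^2)+1/s$. Take the infimum over $s$.
\end{proof}

The third lemma is an approximate form of Rankin's bound \cite{Rankin}, by which at most $2d$ unit vectors in $\R^d$ can have pairwise nonpositive inner products.

\begin{lemma}[Packing]\label{lem:pack}
Let $u_1,\dots,u_m$ be unit vectors in a Euclidean space of dimension $d$. If $\sum_{j=1}^m\max\{\ip{u_i}{u_j},0\}\le C$ for every $i$, then $m\le2Cd$.
\end{lemma}

\begin{proof}
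Split the Gram matrix as $\Gamma=\Gamma_+-\Gamma_-$ into its entrywise positive and negative parts. The symmetric matrix $\Gamma_+$ has row sums at most $C$, so $\|\Gamma_+\|\le C$. Let $z$ be a unit vector and $|z|$ its entrywise absolute value. Since $\Gamma$ is positive semidefinite,
\[
|z^\intercal\Gamma_-z|\le|z|^\intercal\Gamma_-|z|\le|z|^\intercal\Gamma_+|z|\le C .
\]
Thus $\|\Gamma\|\le2C$. As $\Gamma$ has rank at most $d$, we get $m=\operatorname{tr}\Gamma\le2Cd$.
\end{proof}

Together they show that a sequence with a fast tail cannot have a very slow start.

\begin{proposition}[Limit on late acceleration]\label{prop:speed}
Let $F$ be averaged and directionally differentiable at $0\in\ri\Fix_F$, and let $d=n-\dim\Fix_F\ge1$. Let $T$ be a positive integer and $N=2^{32d-7}T$. There is $r>0$ such that
\[
\|x\|\le r,\quad F^\infty(x)=0,\quad\varrho(x)<e^{-1/T}\qquad\text{imply}\qquad\|F^N(x)\|\le\|x\|/e .
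\]
\end{proposition}

\begin{proof}
Let $L$ and $M$ be as in Lemma~\ref{lem:normal}, so that $\dim M=d$. Fix $\delta>0$ with $\delta+\sqrt{2\delta}\le\frac12\,8^{-4d}$. If $y\ne0$ is small and $F^\infty(y)=0$, then \eqref{eq:flat} gives $\|\Pi_Ly\|\le\|\Pi_My\|^2/R_0$. The unit vector $u(y):=\Pi_My/\|\Pi_My\|$ is therefore defined and differs from $y/\|y\|$ by $O(\|y\|)$. By \eqref{eq:tangent} we can choose $r$ so that all such $y$ with $\|y\|\le r$ satisfy
\begin{equation}\label{eq:delta}
\Big|\,\|H^\tau(u(y))\|-\frac{\|F^\tau(y)\|}{\|y\|}\Big|\le\delta\qquad(0\le\tau\le N).
\end{equation}

Suppose that $x$ satisfies the hypotheses but $\|F^N(x)\|>\|x\|/e$. For $j=0,\dots,4d-1$ put $S_j=256^jT$, so that $T\le S_j\le N/2$. Apply Lemma~\ref{lem:scale} with $r_k=\|F^k(x)\|$ and $S=S_j$, and call the resulting index $b_j$. Put $u_j=u(F^{b_j}(x))\in M$.

Fix $i<j$, and let $\ell=j-i$ and $\tau=4^\ell S_i=64^{-\ell}S_j$. Then $S_i\le\tau\le S_j/2$. Lemma~\ref{lem:scale} and \eqref{eq:delta} give
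\[
\|H^\tau(u_i)\|\le e^{1-4^\ell}+\delta\le\tfrac12\,8^{-\ell}+\delta,\qquad
\|H^\tau(u_j)\|\ge1-2\cdot64^{-\ell}-\delta .
\]
Apply Lemma~\ref{lem:angle} to $H^\tau$, using $1-a^2\le2(1-a)$. We obtain
\[
\ip{u_i}{u_j}\le\tfrac12\,8^{-\ell}+\delta+2\cdot8^{-\ell}+\sqrt{2\delta}\le3\cdot8^{-\ell}.
\]
So Lemma~\ref{lem:pack} applies with $m=4d$ and $C=1+6\sum_{\ell\ge1}8^{-\ell}=13/7$. It gives $4d\le26d/7$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
By Theorem~\ref{thm:equiv}, the error bound holds at $\barx=0$, and we have $\rho<1$ and $0\in\ri\Fix_F$. Since $d\ge1$, there are non-fixed points arbitrarily close to $0$, so \eqref{eq:descent} gives $K_F(0)^2\ge(1-\alpha)/\alpha$. The lower bound in \eqref{eq:twosided} now follows from \eqref{eq:suff}.

Let $T=\lceil1/(1-\rho)\rceil\le2/(1-\rho)$. Then $\rho\le1-1/T<e^{-1/T}$. Given $w\in M$, apply Proposition~\ref{prop:speed} to the points $z_s$ of Lemma~\ref{lem:normal}(ii). Dividing by $s$ and letting $s\downarrow0$ gives $\|H^N(w)\|\le\|w\|/e$, where $N\le2^{32d-6}/(1-\rho)$. By Lemma~\ref{lem:normal}(iii), $K_F(0)\le2N$, and $N$ steps halve the distance to $\Fix_F$ near $0$. Further steps do not increase this distance.
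\end{proof}

\section{Piecewise linear fixed-point operators.}\label{sec:PL}

An operator is \emph{piecewise linear} if it is continuous and affine on each of finitely many polyhedra that cover $\R^n$. Such operators satisfy the error bound at every fixed point \cite{Robinson}, \cite[Thm.~4]{TPVZ}, so only the constant is in question. One might expect the bound \eqref{eq:DS} for affine operators to extend to them. It does not.

\begin{theorem}[An exponential factor is necessary]\label{thm:lower}
For every $n\ge2$ there is a piecewise linear, positively homogeneous, $\frac12$-averaged operator $F:\R^n\to\R^n$ with $\Fix_F=\{0\}$, $\rho_F(0)<1$ and
\[
K_F(0)\ge\frac{e^{n/100}}{12\,(1-\rho_F(0))}.
\]
\end{theorem}

We first construct a monotone differential equation $\dot x=-A(x)$, one coordinate at a time. Each new coordinate decays slightly more slowly than the preceding system, so it eventually dominates. As it does, a change of time speeds up the whole system by a fixed factor, which more than compensates. The main point is that these changes of time preserve monotonicity however many of them are nested.

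Fix $n$ and put $c=1/50$. Define
\[
\mu_j=e^{c(j-1)/2},\qquad\lambda_j=e^c\mu_j,\qquad W_1=1,\qquad W_j=e^{cn}(W_{j-1}+n)\quad(2\le j\le n).
\]
Thus $1\le\mu_j\le W_j$. Let $h_j(s)=\mu_js$ for $s\ge0$ and $h_j(s)=W_js$ for $s<0$. For $x\in\R^n$ put
\[
E_j=\sum_{i\le j}x_ih_i(x_i),\qquad q_j=\frac{x_jh_j(x_j)}{E_j}\in[0,1],\qquad\Theta_i=\exp\Big(c\sum_{j\ge i}q_j\Big),
\]
with $q_j=0$ if $E_j=0$. Here subscripts on $x$ denote coordinates. For $\eta\in[0,1]$ define
\begin{equation}\label{eq:A}
A(x)_i=\Theta_i\,\big(h_i(x_i)-\eta\,\|(x_1,\dots,x_{i-1})\|\big),\qquad i=1,\dots,n .
\end{equation}
The operator $A$ is positively homogeneous. Recall that $A$ is \emph{$\sigma$-strongly monotone} if $\ip{A(x)-A(y)}{x-y}\ge\sigma\|x-y\|^2$ for all $x,y$.

\begin{lemma}\label{lem:mono}
The operator $A$ is Lipschitz. For small enough $\eta>0$ it is $\frac14$-strongly monotone, and the first coordinate vector $e_1$ satisfies $\|A(e_1)\|\le2$.
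\end{lemma}

\begin{proof}
Work in an open orthant. There $h_i(x_i)=m_ix_i$ with constants $m_i\ge1$. Put $y_i=\sqrt{m_i}\,x_i$, so that $E_j=\sum_{i\le j}y_i^2$ and $q_j=y_j^2/E_j$. Write $i\vee l$ and $i\wedge l$ for the larger and the smaller index. Since $y_j^2/E_j^2\le1/E_{j-1}-1/E_j$ for $j\ge2$, we have $\sum_{j\ge k}y_j^2/E_j^2\le2/E_k$. Therefore
\begin{equation}\label{eq:grad}
\Big|\frac{\partial\log\Theta_i}{\partial y_l}\Big|
=2c\,|y_l|\,\Big|\frac{\mathbf 1_{l\ge i}}{E_l}-\sum_{j\ge i\vee l}\frac{y_j^2}{E_j^2}\Big|
\le\frac{4c\,|y_l|}{E_{i\vee l}}\le\frac{4c}{\sqrt{E_i}} .
\end{equation}
The function $\Theta_i$ lies in $[1,e^{cn}]$ and is continuous where $E_i>0$. The second factor in \eqref{eq:A} is Lipschitz and is $O(\sqrt{E_i})$. Hence $A$ is continuous on $\R^n$ and, by \eqref{eq:grad}, has bounded derivative on each open orthant. So $A$ is Lipschitz. The same argument shows that the terms containing $\eta$ have Lipschitz constant $O(\eta)$. Also $A(e_1)=(e^c,-\eta,\dots,-\eta)$. It therefore suffices to prove that $A$ is $\frac13$-strongly monotone when $\eta=0$.

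Let $\eta=0$. Given a direction $\xi$, put $z_i=\sqrt{\Theta_im_i}\,|\xi_i|$. Differentiating \eqref{eq:A} and using \eqref{eq:grad} gives
\[
\ip\xi{DA(x)\xi}\ge\|z\|^2-4c\sum_{i,l}\sqrt{\frac{\Theta_i}{\Theta_l}}\;\frac{|y_i|\,|y_l|}{E_{i\vee l}}\,z_iz_l .
\]
For $i\ge l$ we have $\Theta_i\le\Theta_l$. For $i<l$, the bounds $q_i\le1$ and $q_j\le\log(E_j/E_{j-1})$ for $j>i$ give $\Theta_i/\Theta_l\le e^c(E_l/E_i)^c$. Since $c/2\le1/4$,
\[
\ip\xi{DA(x)\xi}\ge\|z\|^2-4ce^{c/2}\,z^\intercal Bz,\qquad\text{where }B_{il}:=\frac{|y_i|\,|y_l|}{E_{i\wedge l}^{1/4}\,E_{i\vee l}^{3/4}} .
\]
We bound $\|B\|$ by the Schur test, with weights $\omega_l=|y_l|/\sqrt{E_l}>0$. As $y_l^2=E_l-E_{l-1}$, where $E_0=0$, comparison of sums with integrals gives
\[
\sum_lB_{il}\,\omega_l\le|y_i|\Big(E_i^{-3/4}\int_0^{E_i}s^{-3/4}\,ds+E_i^{-1/4}\int_{E_i}^\infty s^{-5/4}\,ds\Big)=8\,\omega_i .
\]
The matrix $B$ is symmetric with nonnegative entries, so $\|B\|\le8$. Since $32ce^{c/2}<2/3$, we conclude that $\ip\xi{DA(x)\xi}\ge\frac13\|z\|^2\ge\frac13\|\xi\|^2$. Integrate along segments whose endpoints lie in open orthants, and extend to all pairs of points by continuity.
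\end{proof}

From now on fix $\eta>0$ as in Lemma~\ref{lem:mono}. The point $e_1$ moves with speed at most $2$. Nevertheless, every trajectory ends up decaying at an exponentially larger rate.

\begin{lemma}\label{lem:decay}
Every nonzero solution of $\dot x=-A(x)$ satisfies $\limsup_{t\to\infty}\frac1t\log\|x(t)\|\le-\lambda_n$.
\end{lemma}

\begin{proof}
Let $A^{(j)}$ be the Lipschitz operator on $\R^j$ that \eqref{eq:A} defines from the first $j$ coordinates, with the same constants. Then $A^{(1)}(w)=\lambda_1w$ and
\[
A^{(j)}(v,w)=e^{cq_j}\big(A^{(j-1)}(v),\ h_j(w)-\eta\|v\|\big),\qquad(v,w)\in\R^{j-1}\times\R .
\]
We prove the claim for $A^{(j)}$ and $\lambda_j$ by induction on $j$. The case $j=1$ is clear. Let $j\ge2$, and take a nonzero solution. In the new time $\tau=\int_0^te^{cq_j}\,dt$ it satisfies
\[
\frac{dv}{d\tau}=-A^{(j-1)}(v),\qquad\frac{dw}{d\tau}=-h_j(w)+\eta\|v\| .
\]
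If $v(0)=0$, then $v\equiv0$ and $q_j\equiv1$. In the original time, $w$ decays at rate $e^c\mu_j$ or $e^cW_j$, and both are at least $\lambda_j$.

Suppose $v(0)\ne0$. The definition of $W_j$ gives $\|A^{(j-1)}(v)\|\le W_j\|v\|$, so $\|v(\tau)\|\ge e^{-W_j\tau}\|v(0)\|$. As long as $w<0$ we therefore have $\frac d{d\tau}(e^{W_j\tau}w)\ge\eta\|v(0)\|$. Also $dw/d\tau>0$ whenever $w=0$. Hence $w>0$ from some time on, and then
\[
\frac d{d\tau}(e^{\mu_j\tau}w)=\eta\,e^{\mu_j\tau}\|v\|>0 .
\]
By the induction hypothesis the right side decays exponentially, because $\lambda_{j-1}=e^{c/2}\mu_j>\mu_j$. So $e^{\mu_j\tau}w$ has a finite positive limit, while $e^{\mu_j\tau}v\to0$. It follows that $q_j\to1$ and $\tau/t\to e^c$. Thus $\frac1t\log\|(v,w)\|\to-e^c\mu_j=-\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every $\varepsilon>0$ there is a piecewise linear, positively homogeneous, $\frac18$-strongly monotone operator $\tilde A$ with $\|\tilde A(x)-A(x)\|\le\varepsilon\|x\|$ for all $x$.
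\end{lemma}

\begin{proof}
Let $\kappa$ be a smooth probability density on the rotation group $SO(n)$, supported near the identity. Put $\hat A(x)=\int\kappa(U)\,U^\intercal A(Ux)\,dU$. This operator is positively homogeneous and $\frac14$-strongly monotone. If the support is small enough, $\hat A$ is within $\varepsilon/2$ of $A$ on the unit sphere. For $V\in SO(n)$, the expression $\hat A(Ve_1)=V\int\kappa(UV^\intercal)\,U^\intercal A(Ue_1)\,dU$ is smooth in $V$. So $\hat A$ is smooth away from $0$.

Restrict the standard (Kuhn) triangulation of $\R^n$ with grid size $1/m$ to the boundary of $[-1,1]^n$. Let $\tilde A$ agree with $\hat A$ at the vertices and be linear on the cone over each simplex. Each maximal simplex has vertices $v_0,\dots,v_{n-1}$ such that the vectors $f_i=m(v_i-v_{i-1})$ are the coordinate vectors parallel to its facet. The matrix $J$ of $\tilde A$ on the corresponding cone satisfies
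\[
Jv_0=\hat A(v_0)=D\hat A(v_0)v_0,\qquad Jf_i=m\big(\hat A(v_i)-\hat A(v_{i-1})\big)=D\hat A(v_0)f_i+O(1/m).
\]
The matrix with columns $v_0,f_1,\dots,f_{n-1}$ has an inverse bounded in terms of $n$ alone. So $J=D\hat A(v_0)+O(1/m)$, uniformly over all cones. For large $m$, every piece is $\frac18$-strongly monotone, and hence so is the continuous map $\tilde A$. For large $m$ it is also within $\varepsilon/2$ of $\hat A$ on the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda=\lambda_n\ge e^{n/100}$, and let $S_t$ be the flow of $\dot x=-A(x)$. By Lemma~\ref{lem:decay} and compactness, there are finitely many times $t_1,\dots,t_p>0$ such that each unit vector $u$ satisfies $\|S_{t_i}(u)\|<\frac12e^{-\lambda t_i/2}$ for some $i$.

Let $F=I-h\tilde A$, with $\tilde A$ from Lemma~\ref{lem:approx}. We choose first $\varepsilon\le1$ and then $h\le1/\lambda$ small. If $\Lambda$ is a Lipschitz constant of $\tilde A$ and $h\le1/(8\Lambda^2)$, then $h\tilde A$ is firmly nonexpansive, so $F$ is $\frac12$-averaged. Strong monotonicity gives $\Fix_F=\{0\}$.

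The FPI of $F$ is Euler's method for $A$, with an error of at most $\varepsilon\|x\|$ in each evaluation. Put $k_i=\lfloor t_i/h\rfloor\ge1$. Gronwall's inequality gives $\|F^{k_i}(u)-S_{t_i}(u)\|\le C(\varepsilon+h)$ for all unit $u$, where $C$ depends only on $A$ and the $t_i$. So, for small $\varepsilon$ and $h$, every $x$ satisfies $\|F^{k_i}(x)\|\le e^{-\lambda hk_i/2}\|x\|$ for some $i$. Concatenating such blocks, whose lengths are bounded, gives
\[
\rho_F(0)\le e^{-\lambda h/2}\le1-\lambda h/4 .
\]
On the other hand, $\|F(se_1)-se_1\|\le3hs$ for all $s>0$. Thus $K_F(0)\ge1/(3h)$, and $K_F(0)(1-\rho_F(0))\ge\lambda/12$.
\end{proof}

This behavior requires an operator that is not a gradient. The next result covers the proximal point method on convex piecewise linear-quadratic functions. It also covers gradient descent on such a function when its gradient is $\Lambda$-Lipschitz and the step is at most $1/\Lambda$.

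\begin{proposition}[No loss for gradients]\label{prop:grad}
Let $F$ be averaged, piecewise linear, and the gradient of a convex function. Then $K_F(\barx)\le1/(1-\rho_F(\barx))$ for every $\barx\in\ri\Fix_F$.
\end{proposition}

\begin{proof}
Take $\barx=0$. The error bound holds, so $\rho_F(0)<1$. Near $0$ we have $F=H=\nabla\phi$, where $\phi(w)=\frac12\ip w{H(w)}$ is convex and nonnegative. For $s>0$, convexity at the point $sw$ gives $\phi(H(w))\ge s\|H(w)\|^2-s^2\phi(w)$. Optimizing over $s$,
\[
\|H(w)\|^4\le4\phi(w)\,\phi(H(w))\le\|w\|\,\|H(w)\|^2\,\|H^2(w)\| .
\]
So if $H(w)\ne0$, the ratios $\|H^{k+1}(w)\|/\|H^k(w)\|$ are nondecreasing. For small $w\in M$, the FPI stays in $M$ by Lemma~\ref{lem:normal}(i), and hence converges to $0$. Therefore $\|H(w)\|\le\rho_F(0)\|w\|$ on $M$. Apply Lemma~\ref{lem:normal}(iii) with $N=1$.
\end{proof}

On the relative boundary of $\Fix_F$ there is no analogue of \eqref{eq:main}, even for piecewise linear operators in the plane.

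\begin{example}[Finite termination with a large constant]\label{ex:finite}
Let $\varepsilon>0$, and apply the proximal method of multipliers to $\min\{0:\varepsilon\xi\le0\}$. Its operator is
\[
F(\xi,\lambda)=\frac{(\xi-\varepsilon\lambda,\ \lambda+\varepsilon\xi)}{1+\varepsilon^2}\quad\text{if }\lambda+\varepsilon\xi>0,\qquad F(\xi,\lambda)=(\xi,0)\quad\text{otherwise},
\]
and $\Fix_F=(-\infty,0]\times\{0\}$. The first piece is a scaled rotation by $\arctan\varepsilon$, so no sequence remains in its half-plane forever. Hence $\lambda_k+\varepsilon\xi_k\le0$ for some $k\ge1$. As $\lambda_k\ge0$, the next iterate is a fixed point. Every asymptotic rate is therefore $0$, yet the points $(\xi,0)$ with $\xi>0$ show that $K_F(0)\ge1/\varepsilon$.
\end{example}

\section{Optimization algorithms.}\label{sec:opt}

We now restate the equivalence in terms of the underlying optimization problem.

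\subsection{Gradient descent.}

\begin{corollary}[Gradient descent]\label{cor:GD}
Let $f:\R^n\to\R$ be convex with a $\Lambda$-Lipschitz gradient. Suppose that $\argmin f\ne\emptyset$ and that $f$ is twice differentiable at each minimizer. Fix a step in $(0,2/\Lambda)$. Gradient descent converges linearly from every starting point if and only if there are $K,R>0$ such that
\[
\dist(x,\argmin f)\le R\quad\text{implies}\quad\dist(x,\argmin f)\le K\|\nabla f(x)\| .
\]
\end{corollary}

\begin{proof}
For a step $h\in(0,2/\Lambda)$, the operator $I-h\nabla f$ is averaged by the Baillon--Haddad theorem \cite{BC}. It is differentiable at its fixed points, so Corollary~\ref{cor:global}(b) applies.
\end{proof}

\subsection{Douglas--Rachford and ADMM.}

Let $f,g$ be proper, closed, convex functions on $\R^n$. For $\gamma>0$ and $\alpha\in(0,1)$, the Douglas--Rachford operator
\[
F_{DR}(w)=w+2\alpha\big(\prox_{\gamma g}(2\prox_{\gamma f}(w)-w)-\prox_{\gamma f}(w)\big)
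\]
is $\alpha$-averaged. The case $\alpha=\frac12$ is the fixed-point form of ADMM for $\min\{f(x)+g(y):x=y\}$; see \cite[Sec.~4.1]{TPVZ}. The set of primal--dual solutions is
\[
Z=\{(x,u):u\in\partial f(x),\ -u\in\partial g(x)\}=\{(x,u):f(x)+f^*(u)+g(x)+g^*(-u)\le0\},
\]
which is convex. For semialgebraic data, the next result shows that linear convergence to a point of $\ri Z$ is a property of the problem, which no choice of $\gamma$ and $\alpha$ can change.

\begin{corollary}[Douglas--Rachford]\label{cor:DR}
Let $f,g$ be proper, closed, convex and semialgebraic, and let $(x^*,u^*)\in\ri Z$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some $\gamma>0$ and $\alpha\in(0,1)$, every Douglas--Rachford sequence with limit $x^*+\gamma u^*$ converges linearly.
\item The same holds for all $\gamma>0$ and $\alpha\in(0,1)$.
\item There is $\kappa>0$ such that
\[
\dist((x,u),Z)\le\kappa\,(\|x-y\|+\|u+v\|)
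\]
whenever $u\in\partial f(x)$, $v\in\partial g(y)$ and $(x,u)$ is close enough to $(x^*,u^*)$.
\end{enumerate}
If they fail, then for all $\gamma$ and $\alpha$ some Douglas--Rachford sequence $w_k\to w^*:=x^*+\gamma u^*$ satisfies $\|w_k-w^*\|\ge ck^{-\beta}$ for some $c,\beta>0$.
\end{corollary}

\begin{proof}
Fix $\gamma$ and $\alpha$. The map $(x,u)\mapsto w=x+\gamma u$ is a bi-Lipschitz bijection from the graph of $\partial f$ onto $\R^n$, with $x=\prox_{\gamma f}(w)$. Put $y'=\prox_{\gamma g}(x-\gamma u)$ and $v'=(x-\gamma u-y')/\gamma\in\partial g(y')$. Then
\[
w-F_{DR}(w)=2\alpha(x-y')=2\alpha\gamma(u+v').
\]
So $\Fix_{F_{DR}}$ is the image of $Z$ under this linear map. In particular $w^*\in\ri\Fix_{F_{DR}}$, and the distances $\dist(w,\Fix_{F_{DR}})$ and $\dist((x,u),Z)$ agree up to constant factors.

Taking $(y,v)=(y',v')$ shows that (iii) implies the error bound at $w^*$. Conversely, if $v\in\partial g(y)$, then $y=\prox_{\gamma g}(y+\gamma v)$. Nonexpansiveness gives $\|x-y'\|\le2\|x-y\|+\gamma\|u+v\|$, so the error bound at $w^*$ implies (iii). Finally, $F_{DR}$ is semialgebraic by the Tarski--Seidenberg theorem, so $w^*$ is admissible. Apply Theorem~\ref{thm:equiv}, and note that (iii) involves neither $\gamma$ nor $\alpha$.
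\end{proof}

For instance, let $f$ be the indicator function of the positive semidefinite cone, and let $g$ be a linear function plus the indicator function of an affine set. If the primal--dual solution of this semidefinite program is unique, then ADMM converges linearly from every starting point exactly when (iii) holds.

\section{Final Remarks.}\label{sec:final}

At an admissible fixed point, any proof that all sequences converge linearly is also a proof of an error bound, and the asymptotic rate bounds its constant up to a factor $2^{O(d)}$. Theorem~\ref{thm:lower} shows the limits of this inference. In high dimension, even a rate that is valid for the tail of every sequence can understate, by an exponential factor, how far a point with a small residual is from the solution.

Three questions remain open. First, we have not determined the base of the exponential, and neither $2^{32}$ nor $e^{1/100}$ has been optimized. Second, the operators in Theorem~\ref{thm:lower} are resolvents of maximal monotone operators, but we do not know whether the exponential gap occurs for the Douglas--Rachford operator of two convex functions. Third, at relative boundary points of $\Fix_F$ where $F$ is not differentiable, the error bound is not necessary (Example~\ref{ex:boundary}), and we have no characterization of linear convergence there.

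\end{document}
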